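# Sharp Variance Bounds for Non-stationary Markov Jump Processes with Constrained Reward Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small time-of-day effects can make the variance of the cumulative reward of a Markov jump process with $d$ states. Consider counting processes whose intensity lies between $a>0$ and $b$ in every state, and whose long-run rate is $\alpha\in(a,b)$. We show that the least variance per unit time is of exact order $e^{-cd}$, for an explicit $c=c(a,b,\alpha)$. For irreducible stationary models it is at least $\alpha/d$. Our lower bound holds at finite horizons, allows arbitrary bounded measurable rates, and extends to bounded non-negative lump sums of random size. A periodic model gives the matching upper bound. We also treat unit-rate Markovian arrival processes whose $d$ phases are run at time-varying speeds in $[a,b]$. Here the least variance per unit time is $e^{-cd+O(\log d)}$, and a modulated Erlang process achieves this exponent.

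## 1 Introduction

A staffing plan or a release schedule makes the transition rates of a service system depend on the time of day. Such dependence is usually viewed as a source of variability, but it can also remove variability. A system that works faster when it is behind a timetable, and slower when it is ahead, produces a very regular output. However, a finite state system can remember only a limited lead or lag, and it can alter its pace by only a limited amount. This paper determines how much regularity can be gained under these two constraints.

We use the framework of Fischer and Glynn [4]. Let $X$ be a Markov jump process with $d$ states and rate matrices $(Q(s):s\ge0)$, and put

$$R(t)=\int_0^t r(s,X(s))\,ds+\sum_{T_j\le t}\mathscr G(T_j,X(T_j-),X(T_j))+\sum_{0<t_i\le t}\mathscr H(t_i,X(t_i))+\sum_{\Lambda_k\le t}\mathscr K(\Lambda_k,X(\Lambda_k)).$$

The $T_j$ are the jump times of $X$, and the $t_i$ are scheduled times. The external times $\Lambda_k$ form, given $X$, a Poisson process with intensity $\beta(s,X(s))$. The lump sums $\mathscr G,\mathscr H,\mathscr K$ are independent given $X$ and the $\Lambda_k$. We write $\gamma(s,x)$ for the mean rate at which jump-time and external lump sums accrue in state $x$ at time $s$.

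A *counting model* is one in which $r\equiv\mathscr H\equiv0$ and each lump sum is 0 or 1. In that case $\gamma$ is the intensity of the counting process $R$.

It is shown in [4] that $R(t)$ is asymptotically normal, under boundedness, irreducibility and non-degeneracy hypotheses. Our question is how small

$$\sigma^2\triangleq\liminf_{t\to\infty}\frac{\operatorname{Var}R(t)}{t}$$

can be. Given $0<a<\alpha<b\le\infty$, let $\theta_+$ and $\theta_-$ be the positive roots of

$$a(e^{\theta_+}-1)=\alpha\theta_+,\qquad b(1-e^{-\theta_-})=\alpha\theta_-,\tag{1}$$

with $\theta_-=\infty$ if $b=\infty$, and set

$$c\triangleq\Big(\frac1{\theta_+}+\frac1{\theta_-}\Big)^{-1}.$$

Let $\sigma_*^2(d)$ be the infimum of $\sigma^2$ over all $d$-state counting models with bounded measurable rates for which $a\le\gamma\le b$ and $\mathbb ER(t)/t\to\alpha$. The transition graph and the rates of uncounted jumps may be chosen freely. We prove that

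$$\sigma_*^2(d)=\Theta(e^{-cd})\tag{2}$$

as $d\to\infty$. For example, if $b<\infty$ and $\alpha=(b-a)/\log(b/a)$, then $\theta_\pm=\log(b/a)$, so that

$$\sigma_*^2(d)=\Theta\big((a/b)^{d/2}\big).$$

Thus $c^{-1}\log n+O(1)$ states are necessary and sufficient to bring the variance-to-mean ratio down to $1/n$ in this class. An irreducible stationary counting model needs at least $n$ states.

Our contributions are the following.

1. We give an explicit finite-horizon lower bound on $\operatorname{Var}R(t)$ for bounded non-negative lump sums with $a\le\gamma\le b$ (Theorem 1). It needs no mixing hypothesis. With $b=\infty$, it also covers non-negative continuous and scheduled rewards.
2. We construct a periodic counting model that matches this bound up to a factor independent of $d$, thereby proving (2) (Theorem 2).
3. We show that the same exponent $c$ governs unit-rate Markovian arrival processes whose phases run at time-varying speeds in $[a,b]$ (Theorems 3 and 4). This covers phase-type renewal processes, whose intensity may vanish in most phases.

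For stationary rates, the basic result is that of Aldous and Shepp [1]: among phase-type laws of order $d$, the Erlang law has the least squared coefficient of variation, namely $1/d$. O'Cinneide [9] strengthened this to a convex ordering, and a discrete-time counterpart appears in [10]. Theorem 4 is a non-stationary analog, at the level of the exponent. Phase-type processes with time-varying rates are a standard input model for non-stationary queues; see [7].

It is well known that periodic forcing can reduce variance. Prager and Schimansky-Geier [11] studied this phase locking in discrete state systems. Barato and Seifert [3] obtained precise clocks by rotating a profile of rates around a ring, and [15] examines the role of the number of states in a model of that kind. Our upper bound borrows the rotating protocol from [3]. It combines it with a saturating counter of the type used by Hellman and Cover [5] for testing with finite memory. What is new here is the lower bound over all models, and the fact that the two bounds match.

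General lower bounds for driven processes are known as uncertainty relations. Those of [2] are expressed through the periodic state distribution. Those of [6] and [16] involve the response of the mean to a change in the speed of the protocol. These quantities depend on the particular model, so the relations do not by themselves bound the variance in terms of $d$, $a$ and $b$. Similarly, Proposition 3 of [4] gives linear growth of the variance with a constant that depends on a Doeblin coefficient. We know of no earlier determination of the exponential order of $\sigma_*^2(d)$.

Section 2 states our assumptions and recalls a martingale bound for the variance. Section 3 develops our main tool, a differential inequality for two tail-weighted means. We prove the lower bound in Section 4 and construct the periodic model in Section 5. Section 6 treats arrival processes with time-varying speeds.

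## 2 The Martingale Associated with $R(t)$

Let $S$ be the state space, so that $|S|=d$. The distribution of $X(0)$ is arbitrary. Throughout, $C$ denotes a finite positive constant that depends only on $a,b,\alpha$ and may change from line to line.

**Assumption 1.** The rates $Q$ and $\beta$, the reward rate $r$, and the lump-sum distributions are measurable in time. All rates and rewards are bounded, and all rewards are non-negative. Each bounded interval contains finitely many scheduled times.

An *event* is a jump of $X$ or an external time. Let $\Pi_s(x;x',dw)$ be the rate at time $s$ of events that take state $x$ to state $x'$ and pay $w$. External events have $x'=x$. We abbreviate $\sum_{x'}\int f(x',w)\,\Pi_s(x;x',dw)$ to $\int f\,d\Pi$. Then

$$\gamma(s,x)=\int w\,d\Pi,\qquad \ell(s,x)\triangleq\int I(w>0)\,d\Pi$$

are the mean payment rate and the rate of paying events.

**Assumption 2.** We have $0<a\le\gamma(s,x)\le b\le\infty$ for all $s$ and $x$. If $b<\infty$, then $r\equiv\mathscr H\equiv0$.

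Under these assumptions,

$$\kappa\triangleq\inf_{s,x}\frac{\gamma(s,x)^2}{\ell(s,x)}>0 .$$

If every nonzero payment at an event is at least $g$, then $\kappa\ge ag$. In particular, $\kappa\ge a$ for counting models.

Fix a horizon $t$, and put $m(s,x)=\mathbb E[R(t)-R(s)\mid X(s)=x]$ for $0\le s\le t$. Between scheduled times, $m(\cdot,x)$ is Lipschitz, and the backward equations give

$$-\partial_sm=r+\gamma+Qm\quad\text{a.e.}\tag{3}$$

(see [4, Proposition 7], whose derivation does not use irreducibility). At a scheduled time, $m(\cdot,x)$ jumps down by the mean scheduled reward. Our starting point is the following form of Hattendorff's theorem [8].

**Proposition 1.** *Under Assumption 1, $M(s)=R(s)+m(s,X(s))$ is a square-integrable martingale on $[0,t]$. Put $\Delta=w+m(s,x')-m(s,x)$ and $\xi(s,x)=\int\Delta^2\,d\Pi$. Then*

$$\operatorname{Var}R(t)\ge\mathbb E(M(t)-M(0))^2\ge\int_0^t\mathbb E\,\xi(s,X(s))\,ds.$$

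*Proof.* By the Markov property, $M(s)$ is the conditional expectation of $R(t)$ given the states, events and payments up to time $s$. This gives the martingale property and the first inequality. The middle term is the expected quadratic variation of $M$. It is at least the expected sum of the squared jumps $\Delta^2$ at events, and compensating that sum yields the last term. ∎

**Remark 1.** For comparison, we recall why $\sigma^2\ge\alpha/d$ in an irreducible stationary counting model with long-run rate $\alpha$. There,
$$\sigma^2=\sum F(x,x',w)\,\big(w+\nu(x')-\nu(x)\big)^2,$$
where $\nu$ solves Poisson's equation and $F$ gives the equilibrium frequencies of the events. The flow $F$ is a non-negative combination of cycles of length at most $d$. On a cycle with total payment $n$, the squares sum to at least $n^2/d\ge n/d$, by the Cauchy–Schwarz inequality. Summing over the cycles gives the claim.

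## 3 A Differential Inequality for Tail-Weighted Means

The idea behind our lower bound is as follows. The process $-m(s,X(s))$ takes at most $d$ values at each time, and it advances at average speed $\alpha$. If $\operatorname{Var}R(t)$ is small, it advances almost entirely by jumps. Its upper tail then outruns the speed $\alpha$ unless it decays by a factor of at most $e^{\theta_+}$ per value. Likewise, its lower tail falls behind unless it decays by a factor of at most $e^{\theta_-}$ per value. So $d$ values can carry both tails down only to probabilities of about $e^{-cd}$.

To make this precise, fix $\eta>0$ and put

$$L=\int_0^1\frac{du}{u+\eta}=\log(1+1/\eta).$$

For a square-integrable random variable (rv) $Z$ with quantile function $F^{-1}$, define

$$\Phi(Z)=\int_0^1\frac{F^{-1}(1-u)}{u+\eta}\,du,\qquad \Psi(Z)=\int_0^1\frac{F^{-1}(u)}{u+\eta}\,du.$$

These are unnormalized distortion functionals, of the kind used as insurance premiums in [14]. Both are monotone in $Z$, and both increase by $kL$ when a constant $k$ is added to $Z$. Chebyshev's integral inequality gives

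$$\Psi(Z)\le L\,\mathbb EZ\le\Phi(Z).\tag{4}$$

Passing to quantile functions does not increase $L^2$ or $L^\infty$ distances, and $\int_0^1(u+\eta)^{-2}du\le1/\eta$. Hence

$$|\Phi(Z)-\Phi(Z')|\le\min\big\{L\|Z-Z'\|_\infty,\ \eta^{-1/2}\|Z-Z'\|_2\big\},\tag{5}$$

and the same holds for $\Psi$.

If $Z$ is discrete and $z$ is an atom of mass $p(z)$, put

$$y_+(z)=\int_{\mathbb P(Z>z)}^{\mathbb P(Z\ge z)}\frac{du}{u+\eta},\qquad y_-(z)=\int_{\mathbb P(Z<z)}^{\mathbb P(Z\le z)}\frac{du}{u+\eta}.$$

Summing over the atoms, and using the Cauchy–Schwarz inequality, we find that

$$\sum_zy_\pm(z)=L,\qquad\sum_z\frac{y_\pm(z)^2}{p(z)}\le\frac1\eta.\tag{6}$$

We apply these functionals to two types of process on an interval $[s_0,s_1]$.

* *Type I:* $Z(s)=\zeta(s,X(s))$, where each $\zeta(\cdot,x)$ is Lipschitz.
* *Type II:* $Z(s)=n(X(s_0))+R(s)-R(s_0)+h(X(s))$ in a counting model, where $n:S\to\mathbb Z$ and $h:S\to\mathbb R$.

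Let $j$ denote the jump of $Z$ at an event. Define the drift and the upward jump drift by

$$D=\partial_s\zeta+\int j\,d\Pi,\qquad U=\int j^+\,d\Pi .$$

Both are evaluated at $(s,X(s))$, and the term $\partial_s\zeta$ is absent for Type II.

**Proposition 2.** *Under Assumption 1, let $Z$ be of Type I or II. Then $\Phi(Z(s))$ and $\Psi(Z(s))$ are absolutely continuous in $s$. For a.e. $s$, with sums taken over the atoms of $Z(s)$,*

$$\frac d{ds}\Phi(Z(s))\ge\sum_z\mathbb E\big[Dy_+(z)+U\big(e^{y_+(z)}-1-y_+(z)\big)\,\big|\,Z(s)=z\big],\tag{7}$$

$$\frac d{ds}\Psi(Z(s))\le\sum_z\mathbb E\big[Dy_-(z)-U\big(e^{-y_-(z)}-1+y_-(z)\big)\,\big|\,Z(s)=z\big].\tag{8}$$

*Proof.* If $Z$ takes its values in $z_1<z_2<\cdots$, then

$$\begin{aligned}\Phi(Z)&=Lz_1+\sum_i(z_{i+1}-z_i)\log\frac{\mathbb P(Z>z_i)+\eta}{\eta},\\ \Psi(Z)&=Lz_1+\sum_i(z_{i+1}-z_i)\log\frac{1+\eta}{\mathbb P(Z\le z_i)+\eta}.\end{aligned}\tag{9}$$

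We first justify differentiating (9) term by term.

For Type I, $\Phi$ and $\Psi$ are locally Lipschitz functions of the state probabilities and the positions $\zeta(s,x)$, so they are Lipschitz in $s$. For a.e. $s$, the positions are differentiable and the forward equations hold. Also, for a.e. $s$, states with equal positions have equal velocities, because a Lipschitz function has derivative zero a.e. on its zero set. At such an $s$, treating tied states as one moving point changes $\Phi$ and $\Psi$ at time $s'$ by $o(|s'-s|)$. The chain rule therefore applies to (9).

For Type II, the $z_i$ can be taken to be a fixed locally finite set. The forward equations show that $\sum_i(z_{i+1}-z_i)\,|\partial_s\mathbb P(Z(s)>z_i)|$ is at most $\mathbb E\int|j|\,d\Pi$, which is bounded. This gives absolute continuity and permits termwise differentiation.

Now fix an atom $z$, and write $p=p(z)$ and $y=y_+(z)$. By (9), moving this atom at velocity $\partial_s\zeta$ changes $\Phi$ at rate $y\,\partial_s\zeta$. Transferring mass from $z$ to $z+j$ changes $\Phi$, per unit of mass, at rate

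$$\int_z^{z+j}\frac{du}{\mathbb P(Z>u)+\eta}.$$

For $u\ge z$ the integrand is at least $(e^y-1)/p$. For $u<z$ it is at most $(1-e^{-y})/p\le y/p$. For either sign of $j$, the integral is therefore at least

$$\frac{jy+j^+(e^y-1-y)}p.$$

We multiply by $p$, integrate against $\Pi$, and average over $X(s)$ given $Z(s)=z$. Adding the velocity term and summing over $z$ proves (7).

For $\Psi$, take $y=y_-(z)$. The velocity term is again $y\,\partial_s\zeta$, and the integrand is now $1/(\mathbb P(Z\le u)+\eta)$. For $u\ge z$ it is at most $(1-e^{-y})/p$, and for $u<z$ it is at least $(e^y-1)/p\ge y/p$. The integral is thus at most $[jy-j^+(e^{-y}-1+y)]/p$, which proves (8). ∎

We next combine the two tails. For $a<\alpha<b$, define the positive constants

$$k_+=\theta_+e^{\theta_+}-e^{\theta_+}+1,\qquad k_-=1-e^{-\theta_-}-\theta_-e^{-\theta_-},$$

and put

$$\Xi(Z)=\frac{\Phi(Z)}{ak_+}-\frac{\Psi(Z)}{bk_-}.$$

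The second term is omitted if $b=\infty$. By (4),

$$\Xi(Z)\ge\Xi(\mathbb EZ).\tag{10}$$

**Proposition 3.** *In the setting of Proposition 2, suppose that for a.e. $s$ there is an rv $\epsilon=\epsilon(s)\in[0,1]$ such that:*

*(i) $Z(s)$ takes at most $d$ values on $\{\epsilon<1\}$;*

*(ii) $D\ge a$ and $U\ge(1-\epsilon)a$;*

*(iii) if $b<\infty$, then $D\le b$ and $U\ge(1-\epsilon)D$.*

*Then, for a.e. $s$,*

$$\frac d{ds}\,\Xi(Z(s)-\alpha s)\ge\frac Lc-d-1-\Big(1+\frac2c\Big)\Big(1+\sqrt{\mathbb E\epsilon(s)^2/\eta}\Big).\tag{11}$$

*Proof.* Fix $s$ and write $Z=Z(s)$. Put $\bar\epsilon(z)=\mathbb E[\epsilon\mid Z=z]$ and $B=1+\sqrt{\mathbb E\epsilon^2/\eta}$. By (i), at most $d$ atoms have $\bar\epsilon(z)<1$. Among these, let $A_+$ contain those with $\mathbb P(Z>z)<1/2$, and let $A_-$ contain those with $\mathbb P(Z<z)<1/2$. Two atoms $z<z'$ cannot both lie in $A_+\cap A_-$, since $\mathbb P(Z>z)+\mathbb P(Z<z')\ge1$. Hence

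$$|A_+|+|A_-|\le d+1.\tag{12}$$

The atoms with $\mathbb P(Z>z)\ge1/2$ contribute at most $\int_{1/2}^1du/(u+\eta)<1$ to $\sum_zy_+(z)$. The analogous statement holds for $y_-$. By (6) and the Cauchy–Schwarz inequality, $\sum_z\bar\epsilon\,y_\pm\le\sqrt{\mathbb E\epsilon^2/\eta}$. Consequently,

$$\sum_{z\in A_\pm}(1-\bar\epsilon(z))\,y_\pm(z)\ge L-B.\tag{13}$$

From (7) and (ii),

$$\frac{d\Phi}{ds}\ge aL+a\sum_z(1-\bar\epsilon)(e^{y_+}-1-y_+).$$

The terms are non-negative, so we may discard those outside $A_+$. On $A_+$ we use the tangent line at $\theta_+$, namely $e^y-1-y\ge(e^{\theta_+}-1)y-k_+$. With (13), this gives

$$\frac{d\Phi}{ds}\ge ae^{\theta_+}L-a(e^{\theta_+}-1)B-ak_+|A_+|.$$

By (1), $ae^{\theta_+}-\alpha=ak_+/\theta_+$. Also $(e^{\theta_+}-1)/k_+\le2/\theta_+$, since this is equivalent to $\tanh(\theta_+/2)\le\theta_+/2$. Therefore

$$\frac1{ak_+}\Big(\frac{d\Phi}{ds}-\alpha L\Big)\ge\frac L{\theta_+}-|A_+|-\frac2{\theta_+}B.\tag{14}$$

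This proves (11) when $b=\infty$.

Suppose that $b<\infty$. Because $0\le e^{-y}-1+y\le y$ for $y\ge0$, (8) and (iii) yield

$$\frac{d\Psi}{ds}\le bL-b\sum_z(1-\bar\epsilon)(e^{-y_-}-1+y_-).$$

We discard the terms outside $A_-$, and use (13) with the tangent line $e^{-y}-1+y\ge(1-e^{-\theta_-})y-k_-$. The result is

$$\frac{d\Psi}{ds}\le be^{-\theta_-}L+b(1-e^{-\theta_-})B+bk_-|A_-|.$$

By (1), $\alpha-be^{-\theta_-}=bk_-/\theta_-$. Furthermore,

$$\frac{1-e^{-\theta_-}}{k_-}=1+\frac{\theta_-}{e^{\theta_-}-1-\theta_-}\le1+\frac2{\theta_-}.$$

Hence

$$\frac1{bk_-}\Big(\alpha L-\frac{d\Psi}{ds}\Big)\ge\frac L{\theta_-}-|A_-|-\Big(1+\frac2{\theta_-}\Big)B.\tag{15}$$

Adding (14) and (15), and applying (12), we obtain (11). ∎

## 4 The Lower Bound for $\operatorname{Var}R(t)$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $t>0$ be such that $\alpha=\mathbb ER(t)/t$ lies in $(a,b)$, and let $c=c(a,b,\alpha)$. Then*

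$$\operatorname{Var}R(t)\ge\kappa\,t\,e^{-c(d+3)-4}.$$

*Proof.* Choose any $\eta>\operatorname{Var}R(t)/(\kappa t)$, and put $Z(s)=-m(s,X(s))$. Between scheduled times this is a Type I process, and (3) shows that $D=r+\gamma$. Its jump at an event is $j=w-\Delta$. By the Cauchy–Schwarz inequality and the definition of $\kappa$,

$$U\ge\int I(w>0)\,(w-|\Delta|)\,d\Pi\ge\gamma-\sqrt{\ell\,\xi}\ge\gamma\big(1-\sqrt{\xi/\kappa}\big).$$

Since also $U\ge0$, Proposition 3 applies with

$$\epsilon(s)=\min\big\{1,\sqrt{\xi(s,X(s))/\kappa}\big\}.$$

Proposition 1 and Jensen's inequality give

$$\frac1t\int_0^t\sqrt{\mathbb E\epsilon(s)^2/\eta}\;ds\le\Big(\frac{\operatorname{Var}R(t)}{\kappa t\eta}\Big)^{1/2}\le1.$$

Scheduled rewards are present only when $b=\infty$. In that case $\Xi$ is monotone and each position $-m(\cdot,x)$ jumps upward at a scheduled time, so the jumps of $\Xi(Z(s)-\alpha s)$ are non-negative. Integrating (11) therefore yields

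$$\Xi(Z(t)-\alpha t)-\Xi(Z(0))\ge t\Big(\frac{L-4}c-d-3\Big).$$

But $Z(t)=0$ and $\mathbb EZ(0)=-\alpha t$, so the left-hand side is at most zero by (10). Hence $L\le c(d+3)+4$, and

$$\eta\ge e^{-L}\ge e^{-c(d+3)-4}.$$

Letting $\eta$ decrease to $\operatorname{Var}R(t)/(\kappa t)$ completes the proof. ∎

**Remark 2.** Under Assumption 1, $\mathbb ER(t)/t$ is bounded whenever the scheduled times are separated by gaps of at least a fixed length, as in [4]. If $\inf\gamma>0$, we may then take $0<a<\inf\gamma$ and $b=\infty$ to conclude that the variance grows at least linearly. Neither irreducibility nor the non-degeneracy hypothesis of [4] (Assumption 6 there) is needed for this conclusion.

## 5 The Periodic Ring Model

We now show that Theorem 1 has the correct order in $d$. Fix $a<\alpha<b$ and let $d$ be large. Put $n_+=\lfloor cd/\theta_+\rfloor$ if $b<\infty$, and $n_+=d-1$ if $b=\infty$. Let $n_-=d-n_+$. Then $\theta_\pm n_\pm\ge cd-C$.

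Take $S=\mathbb Z/d\mathbb Z$ and $X(0)=0$, and allow only the jumps $x\to x+1$. Choose a speed $v$ with $|v-\alpha|\le1/d$, and call the times $k/v$, for $k\geq 1$, *ticks*. The *lead* $Y(s)$ is the element of $\{1-n_-,\dots,n_+\}$ that is congruent to $X(s)-\lfloor vs\rfloor$ modulo $d$. It rises by one at each jump and falls by one at each tick, except when it *wraps* from one end of its range to the other.

We define two models in terms of the lead. Both have period $d/v$.

* In the *plain ring*, defined for $b<\infty$, the jump rate is $a$ when $Y\ge1$ and $b$ when $Y\le0$. Every jump is counted.
* The *guarded ring* has a small parameter $\delta>0$ and differs at the two ends. When $Y=n_+$, counted jumps occur at rate $\delta$ and counted external events at rate $a-\delta$. When $Y=1-n_-$, additional uncounted jumps occur at rate $1/\delta$. If $b=\infty$, the only non-positive lead is $Y=0$, and there we use only counted jumps, at rate $1/\delta$.

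Both are counting models with $a\le\gamma\le b$. They have a fixed irreducible graph whose rates are bounded above and away from zero, and they satisfy Assumptions 1–5 of [4].

**Proposition 4.** *For all sufficiently large $d$, the parameters of each ring can be chosen so that $\mathbb ER(t)/t\to\alpha$ and $\operatorname{Var}R(t)/t$ converges, with*

$$\sigma^2\le Cd^2e^{-cd}\ \text{ for the plain ring},\qquad\sigma^2\le Ce^{-cd}\ \text{ for the guarded ring}.$$

*Proof.* We first analyze the plain ring and the limiting guarded ring with $\delta=0$. In the latter, the fast jump occurs immediately after the tick that triggers it.

Let $\tau$ be the first tick at which $Y$ falls from 1 to 0. The lead regenerates at $\tau$. Put $A=R(\tau)-v\tau$, which is an integer. The cycle $[0,\tau]$ consists of alternating *lower stages*, on which $Y\le0$, and *upper stages*, on which $Y\ge1$.

Away from the two ends, $Y$ moves within a stage as a Poisson process minus the number of ticks. We call this the free walk. The number of ticks in an interval of length $s$ is within 1 of $vs$. For Poisson processes $\Gamma_a,\Gamma_b$ with rates $a,b$, set

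$$W_+=\sup_{s\ge0}(\Gamma_a(s)-vs),\qquad W_-=\sup_{s\ge0}(vs-\Gamma_b(s)),$$

where $W_-$ is needed only if $b<\infty$. Let $\theta_\pm(v)$ solve (1) with $v$ in place of $\alpha$. Then $\exp\{\theta_+(v)(\Gamma_a(s)-vs)\}$ and $\exp\{\theta_-(v)(vs-\Gamma_b(s))\}$ are martingales. Hence $\mathbb P(W_\pm\ge x)\le e^{-\theta_\pm(v)x}$. Since $\theta_\pm(v)=\theta_\pm+O(1/d)$,

$$\mathbb P(W_\pm\ge n_\pm-1)+\mathbb E\big[((W_\pm+2-n_\pm)^+)^2\big]\le Ce^{-cd}.\tag{16}$$

In each stage the free walk drifts toward the center of the range, at a speed bounded away from zero. The guards only move $Y$ closer to the center. The duration of each stage therefore has conditional second moment at most $Cd^2$.

*The guarded ring.* When $\delta=0$ there are no wraps, so the cycle has exactly two stages. In each, $Y$ is the free walk reflected at one barrier. The rv $A$ equals the number of external events minus the number of uncounted jumps. By the reflection formula, these two numbers are stochastically bounded by $(W_++2-n_+)^+$ and $(W_-+2-n_-)^+$, respectively. (If $b=\infty$, the lower stage has length zero and there are no uncounted jumps.) So (16) gives

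$$\mathbb EA^2\le Ce^{-cd},\qquad\mathbb E\tau^2\le Cd^2.\tag{17}$$

*The plain ring.* Here $|A|$ is at most $d$ times the number of wraps. If the cycle contains a wrap, then either the first stage wraps, or the second stage starts at $Y=1$ and wraps. By (16), this has probability at most $Ce^{-cd}$.

Moreover, each upper stage ends the cycle with conditional probability at least $e^{-a/v}(1-e^{-\theta_+(v)})$. Indeed, with probability at least $e^{-a/v}$ the next tick precedes the next jump. The cycle has then either ended or reached $Y\le n_+-1$, from which a wrap requires $W_+\ge1$. Thus the number of stages remaining, at the start of the cycle or after the first wrap, has a geometric tail uniformly in $d$. It follows that

$$\mathbb EA^2\le Cd^2e^{-cd},\qquad\mathbb E\tau^2\le Cd^2.\tag{18}$$

*The mean and variance constants.* In both models, the formulas for cumulative regenerative processes with square-integrable cycles [13] give

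$$\frac{\mathbb ER(t)}t\to\alpha(v)\triangleq v+\frac{\mathbb EA}{\mathbb E\tau},\qquad\frac{\operatorname{Var}R(t)}t\to\frac{\mathbb E\big(A-(\alpha(v)-v)\tau\big)^2}{\mathbb E\tau}.$$

We have $\tau\ge1/v$ and $|\mathbb EA|\le\mathbb EA^2$. So (17) and (18) give the asserted variance bounds, uniformly in $v$. They also show that $|\alpha(v)-v|<1/d$ when $d$ is large.

*The choice of parameters.* Sample $Y$ and $R$ at the ticks, before any instantaneous jump. This yields a time-homogeneous finite Markov chain with rewards, in which state 0 is accessible from every state.

Its transition probabilities, and the first two moments of its one-step rewards jointly with the next state, are continuous in $(v,\delta)$. This remains true at $\delta=0$: the fast sojourn tends to zero, the slow jump has vanishing probability, and the number of events between ticks is at most $2\Gamma+1$ for a Poisson rv $\Gamma$ of bounded mean.

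A finite chain with one recurrent class has a stationary vector and a fundamental matrix that depend continuously on its transition matrix. Hence the mean and variance constants are continuous in $(v,\delta)$. By uniform continuity, the bounds above persist for some $\delta>0$, uniformly in $v$, after enlarging $C$.

Finally, $\alpha(\alpha-1/d)<\alpha<\alpha(\alpha+1/d)$ in each model. The intermediate value theorem supplies a $v$ with $\alpha(v)=\alpha$. ∎

**Theorem 2.** *Let $0<a<\alpha<b\le\infty$. For every $d\ge2$,*

$$ae^{-3c-4}\,e^{-cd}\le\sigma_*^2(d)\le Ce^{-cd}.$$

*The upper bound is met by a periodic model satisfying Assumptions 1–5 of [4].*

*Proof.* The lower bound follows from Theorem 1, since $\kappa\ge a$ and $c$ is continuous in $\alpha$. Proposition 4 gives the upper bound for large $d$. For the finitely many remaining $d$, we count all jumps of a ring with constant rate $\alpha$, and enlarge $C$. ∎

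## 6 Arrival Processes with Time-Varying Speeds

Assumption 2 excludes the Erlang renewal process, whose intensity vanishes in all phases but one. For counting models, it is enough that the bounds on $\gamma$ hold after a function of the state has been added to $R$. The price is a polynomial factor in $d$.

**Theorem 3.** *Let $0<a<\alpha<b\le\infty$. Consider a counting model that satisfies Assumption 1 and has $\mathbb ER(t)/t\to\alpha$. Suppose that there is a function $h:S\to\mathbb R$ such that*

$$a\le\gamma(s,x)+(Q(s)h)(x)\le b\tag{19}$$

*for all $s$ and $x$. Then*

$$\sigma^2\ge C^{-1}d^{-3}e^{-cd},$$

*where $C$ depends only on $a$, $b$ and $\alpha$.*

*Proof.* We may assume that $\sigma^2<\infty$. Fix $\eta>d^3\sigma^2$, and consider arbitrarily large horizons $t$ for which $d^3\operatorname{Var}R(t)\le\eta t$. Put $n=\lceil t/d\rceil$ and $s_k=kt/n$, and let $V_k=\mathbb E(M(s_{k+1})-M(s_k))^2$. By Proposition 1, $\sum_kV_k\le\operatorname{Var}R(t)$. Hence

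$$\frac1n\sum_{k=0}^{n-1}\sqrt{V_k/\eta}\le\Big(\frac{\operatorname{Var}R(t)}{n\eta}\Big)^{1/2}\le\frac1d.\tag{20}$$

Let $Z(s)=h(X(s))-m(s,X(s))$. On each interval $[s_k,s_{k+1}]$ we compare $Z$ with a Type II process.

The $d$ numbers $m(s_k,x)$, taken modulo 1, leave a gap of length at least $1/d$. So there is a $u_k\in[0,1)$ for which every $u_k-m(s_k,x)$ lies at distance at least $1/(2d)$ from $\mathbb Z$. Define

$$\begin{aligned}Z_k(s)&=\lfloor u_k-m(s_k,X(s_k))\rfloor+R(s)-R(s_k)+h(X(s))\\&=\lfloor u_k-m(s,X(s))+M(s)-M(s_k)\rfloor+h(X(s)).\end{aligned}\tag{21}$$

The two expressions agree because the arguments of the floors differ by the integer $R(s)-R(s_k)$. The first shows that $Z_k$ is of Type II, with $U\ge D=\gamma+Qh\in[a,b]$.

Let $\epsilon(s)$ be the indicator of $\{|M(s)-M(s_k)|\ge1/(2d)\}$. In the second expression, the argument of the floor is at distance at least $1/(2d)$ from $\mathbb Z$. On $\{\epsilon(s)=0\}$ we therefore have

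$$Z_k(s)=\lfloor u_k-m(s,X(s))\rfloor+h(X(s)),$$

which takes at most $d$ values. Thus Proposition 3 applies to $Z_k$. Chebyshev's inequality gives $\mathbb E\epsilon(s)^2\le4d^2V_k$, so by (20) the average of $\sqrt{\mathbb E\epsilon(s)^2/\eta}$ over $[0,t]$ is at most 2.

By (21), $|Z_k(s)-Z(s)-(M(s)-M(s_k))|\le1$. In view of (5), replacing $Z_k$ by $Z$ at either endpoint changes $\Xi$ by at most $C(L+\sqrt{V_k/\eta})$. We now integrate (11) over each interval and sum over $k$, obtaining

$$\Xi(Z(t)-\alpha t)-\Xi(Z(0))\ge t\Big(\frac Lc-d-C\Big)-Cn(L+1).$$

By (10) and (5), the left-hand side is at most $CL(2\|h\|_\infty+|\mathbb ER(t)-\alpha t|)=o(t)$. Dividing by $t$ and letting $t\to\infty$ gives

$$\frac Lc\le d+C+\frac{C(L+1)}d.$$

For $d$ at least some $d_0=d_0(a,b,\alpha)$, this implies first that $L\le Cd$, and then that $L\le cd+C$. Hence $\eta\ge e^{-cd-C}$, and we let $\eta$ decrease to $d^3\sigma^2$.

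The argument uses only that $|S|\le d$. Smaller state spaces are therefore covered by running it with $d_0$ in place of $d$ and enlarging $C$. ∎

Now take an irreducible stationary counting model with $d$ states, that is, a Markovian arrival process. Let $Q_0$ be its rate matrix and $\gamma_0$ its intensity, and normalize its long-run rate to 1. To run it *at speeds* $\omega(s,x)$ means to multiply the rates of all events from phase $x$ at time $s$ by $\omega(s,x)$.

Let $\sigma_{\mathrm{MAP}}^2(d)$ be the infimum of $\sigma^2$ over all such processes and all measurable speeds in $[a,b]$ for which $\mathbb ER(t)/t\to\alpha$.

**Theorem 4.** *Let $0<a<\alpha<b<\infty$. For every $d\ge2$,*

$$C^{-1}d^{-3}e^{-cd}\le\sigma^2_{\mathrm{MAP}}(d)\le Cd\,e^{-cd}.$$

*The upper bound is met by the Erlang renewal process of order $d$, run at periodic speeds.*

*Proof.* Let $h$ solve Poisson's equation $\gamma_0+Q_0h=1$. Then $\gamma(s,x)+(Q(s)h)(x)=\omega(s,x)$, so Theorem 3 gives the lower bound.

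For the upper bound, let $J(t)$ be the number of jumps of the plain ring in Proposition 4, and speed up time by the factor $d$. The jump rates become $da$ and $db$. The completed laps of this ring form the unit-rate Erlang process run at speeds in $\{a,b\}$, and their number by time $t$ is $\lfloor J(td)/d\rfloor$. This count has long-run rate $\alpha$, and its variance constant is $1/d$ times that of $J$. It is therefore at most $Cd\,e^{-cd}$. For the finitely many small $d$, we use the constant speed $\alpha$ and enlarge $C$. ∎

**Remark 3.** Theorem 3 also applies when $R$ counts the jumps along a fixed non-empty set of edges of a model satisfying Assumptions 1–3 of [4]. The departures from a finite-buffer queue are an example. In such a model, each rate is confined to an interval $[\underline q(x,y),\bar q(x,y)]$. Let $a$ be the least long-run counting rate among stationary models with rates in these intervals. The average-cost optimality equation [12, Chapter 8] then supplies an $h$ for which (19) holds with $b=\infty$, so the bound holds whenever $\mathbb ER(t)/t\to\alpha>a$. We do not claim that the resulting exponent is sharp for a prescribed graph and prescribed intervals.

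**Remark 4.** The schedules of Section 5 let the rate depend on both the time and the state. Our lower bounds remain valid for narrower classes of schedules, but need not be sharp there. Also, unlike Theorem 2, Theorem 4 leaves the polynomial prefactor undetermined.
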